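\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand\bs{\boldsymbol}
\newcommand\vP{\bs{P}}
\newcommand\vL{\bs{L}}
\newcommand\vI{\bs{I}}
\newcommand\vJ{\bs{J}}
\newcommand\vS{\bs{S}}
\newcommand\vD{\bs{D}}
\newcommand\vW{\bs{W}}
\newcommand\vh{\bs{h}}
\newcommand\ve{\bs{e}}
\newcommand\vpi{\bs{\pi}}
\newcommand\one{\bs{1}}
\newcommand\hP{\widehat{\bs{P}}}
\newcommand\hL{\widehat{\bs{L}}}
\newcommand\hZ{\widehat{\bs{Z}}}
\newcommand\pimin{\pi_\star}
\newcommand\gap{\gamma_\star}
\newcommand\tmix{t_{\mathrm{mix}}}
\newcommand\E{\mathbb{E}}
\newcommand\ind[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\osc}{osc}

\title{Empirical Confidence Intervals for the Mixing Time\\
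of a Reversible Markov Chain: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Kontorovich, and Szepesv\'ari introduced confidence intervals for
the spectral gap and stationary distribution of a finite reversible
Markov chain that are computed from one sample path and nothing else.
We give a short, elementary proof of their main theorem. The
symmetrized transition matrix has entries $\sqrt{P_{i,j}P_{j,i}}$, so
it can be estimated without estimating the stationary distribution. An
interval for the gap then follows from one scalar Chernoff bound and
Weyl's inequality. We obtain the coverage, rates, and running time of
the original theorem, and remove its $\log\log n$ factor. Our radii
differ from the original ones. Some change is necessary, because the
printed radius for the stationary probabilities is too small even for
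fair coin tosses. We also reprove the accompanying point estimation
theorem, without blocking or matrix concentration inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

This work concerns what a single trajectory can certify about the
mixing time of the chain that produced it. We observe $X_1,\dots,X_n$
from an ergodic, reversible Markov chain on $[d]:=\{1,\dots,d\}$. The
transition matrix $\vP$, its stationary distribution $\vpi$, and the
law of $X_1$ are all unknown. Given $\delta\in(0,1)$, we must report an
interval that contains
\[
  \tmix:=\min\Bigl\{t\ge1:\max_{i\in[d]}\max_{B\subseteq[d]}
  |\vP^t(i,B)-\vpi(B)|\le1/4\Bigr\}
\]
with probability at least $1-\delta$. Such intervals are needed to
evaluate error bounds for Monte Carlo averages and for learning from
dependent data.

Let $\gap$ be the absolute spectral gap and $\pimin:=\min_i\pi_i$. By
\cite[Theorems 12.3 and 12.4]{LPW},
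\begin{equation}\label{eq:tmix}
  \Bigl(\frac1{\gap}-1\Bigr)\ln2\;\le\;\tmix\;\le\;
  \frac1{\gap}\ln\frac4{\pimin}.
\end{equation}
Intervals for $\gap$ and the $\pi_i$ therefore give one for $\tmix$.
Fully empirical intervals for these quantities are the subject of the
main theorem of Hsu, Kontorovich, and Szepesv\'ari
\cite[Theorem 4]{HKS}.

\paragraph{Main results.}
\begin{enumerate}
\item In Section~\ref{sec:point}, we reprove the guarantee for the
plug-in point estimator \cite[Theorem 3]{HKS} using only scalar
exponential moments (Theorem~\ref{thm:point}). The proof of the main
theorem does not use this part.

\item In Section~\ref{sec:empirical}, we prove the main theorem
(Theorem~\ref{thm:main}). The interval for $\gap$ is centered at the
gap of the matrix with entries
$(\widehat P_{i,j}\widehat P_{j,i})^{1/2}$, and its radius depends on
the data only through the smallest visit count. The complete proof is
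Appendix~\ref{app:main}. Its tools are the Chernoff and
Azuma--Hoeffding bounds, Weyl's inequality, and the law of large
numbers.

\item We show that the radii printed in \cite{HKS} do not have the
stated coverage, so any proof must alter them. Only the radii need to
be altered: our theorem also holds with the original centers, and the
resulting intervals eventually lie inside the original ones
(Proposition~\ref{prop:compare}).
\end{enumerate}
We do not revisit the lower bounds of \cite{HKS}.

\paragraph{Related work.}
The proof in \cite{HKS}, retained in the expanded version
\cite{HKLPS}, passes from $\vP$ to $\vpi$ to $\gap$. It bounds the
entries of $\vP$ by Freedman's inequality, peeling, and an empirical
Bernstein inversion. A perturbation theorem for the group inverse
transfers these bounds to $\vpi$. They are then transferred to the
ratios $\sqrt{\hat\pi_i/\pi_i}$, and finally to
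$\Diag(\vpi)^{1/2}\vP\Diag(\vpi)^{-1/2}$ through a seven-term
expansion.

The closest later work is by Wolfer and Kontorovich \cite{WK19,WK24},
who also treat non-reversible chains. They control whole rows of $\vP$
by a matrix martingale inequality and avoid computing the group
inverse. Their interval for the gap still depends on a perturbation
bound for $\vpi$. In the reversible case, their bound on its width
\cite[Theorem 6.1]{WK19} contains the term
$\sqrt{d/n}\,/(\gap\pimin^{3/2})$. Our argument for the gap omits the
passage through $\vpi$ altogether and gives $\sqrt{d/n}\,/\pimin$, up
to logarithms in both cases. It needs neither peeling nor a matrix tail
inequality. For point estimation, Levin and Peres \cite{LP} improve the
sample complexity by applying \cite[Theorem 3]{HKS} to skipped chains.

Our ingredients are known. The identity \eqref{eq:key} below is
classical, and entrywise geometric means are used to produce reversible
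kernels in \cite{DM,WW}. Hellinger-type comparisons of kernels appear
in testing \cite{DDG} and estimation \cite{BKW}. We have not seen
\eqref{eq:key} used to construct confidence intervals for the gap.
Combining the Poisson equation with Azuma's inequality is due to Glynn
and Ormoneit \cite{GO}. The matrix we invert is Kemeny's generalized
fundamental matrix \cite{Kem}, and we perturb it in the manner of
Schweitzer \cite{Sch}. The sources of the ideas behind
Theorem~\ref{thm:point} are given in Section~\ref{sec:point}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Distributions are row vectors and functions on $[d]$ are column
vectors. We write $\ve_j$ for a coordinate vector, $\one$ for the
all-ones vector, and $\vJ:=\one\one^\top/d$. The Euclidean and spectral
norms are denoted by $\|\cdot\|$. The maximum norm and its induced
matrix norm, the largest absolute row sum, are denoted by
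$\|\cdot\|_\infty$. We put $\osc(\vh):=\max_ih(i)-\min_ih(i)$ and
$\Sym(\bs H):=(\bs H+\bs H^\top)/2$.

For a symmetric matrix $\bs H$ with eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$, let
$\Gamma(\bs H):=1-\max\{\lambda_2,|\lambda_d|\}$. By Weyl's inequality,
a symmetric perturbation moves each ordered eigenvalue by at most its
spectral norm. Hence
\begin{equation}\label{eq:weyl}
  |\Gamma(\bs H)-\Gamma(\bs H')|\le\|\bs H-\bs H'\|.
\end{equation}
We use the Chernoff bound in the following form. If
$\E e^{\theta Y}\le Ae^{v\theta^2}$ for all $|\theta|\le1$, then for
$\tau>0$,
\begin{equation}\label{eq:chernoff}
  \Pr\bigl(|Y|>2\max\{\sqrt{v\tau},\tau\}\bigr)\le2Ae^{-\tau}.
\end{equation}
This is Markov's inequality with $\theta=\pm\min\{1,\sqrt{\tau/v}\}$.

\subsection{Setting}

Throughout, $d,n\ge2$, the law of $X_1$ is arbitrary, and $\vP$ is
irreducible, aperiodic, and reversible: $\pi_iP_{i,j}=\pi_jP_{j,i}$.
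Let $\vD:=\Diag(\vpi)$ and $\vL:=\vD^{1/2}\vP\vD^{-1/2}$. This matrix
is symmetric and similar to $\vP$, and $\gap:=\Gamma(\vL)\in(0,1]$.
Since $L_{i,j}^2=L_{i,j}L_{j,i}=P_{i,j}P_{j,i}$, we have
\begin{equation}\label{eq:key}
  L_{i,j}=\sqrt{P_{i,j}P_{j,i}}.
\end{equation}

The path makes $m:=n-1$ transitions. Let $N_{i,j}$ count those from $i$
to $j$, and set
\[
  N_i:=\sum_jN_{i,j},\qquad N_\star:=\min_iN_i,\qquad
  S_{i,j}:=N_{i,j}-N_iP_{i,j}.
\]

The rates in \cite{HKS} involve a condition number $\kappa$, which we
define as follows. The matrix $\vI-\vP+\vJ$ is invertible. Indeed, if
it annihilates $\bs x$, then multiplying by $\vpi$ shows that the
entries of $\bs x$ sum to zero. So $\bs x=\vP\bs x$, which forces
$\bs x$ to be constant and hence zero. Let
\[
  \vh_j:=(\vI-\vP+\vJ)^{-1}\ve_j,\qquad
  \kappa:=\tfrac12\max_j\osc(\vh_j).
\]
Multiplying $(\vI-\vP+\vJ)\vh_j=\ve_j$ by $\vpi$ gives
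$\vJ\vh_j=\pi_j\one$. Thus $\vh_j$ solves the Poisson equation
\begin{equation}\label{eq:poisson}
  \vh_j-\vP\vh_j=\ve_j-\pi_j\one.
\end{equation}
This is the same $\kappa$ as in \cite{HKS}, where it is written
$\frac12\max_j(A^\#_{j,j}-\min_iA^\#_{i,j})$ with $\bs A^\#$ the group
inverse of $\vI-\vP$. The $j$th column of $\bs A^\#$ also solves
\eqref{eq:poisson} \cite{Mey}, so it differs from $\vh_j$ by a
constant. Its maximum is at $j$, because the right side of
\eqref{eq:poisson} is negative elsewhere.

\section{Point estimation}\label{sec:point}

The plug-in estimators of \cite{HKS} are defined by
\[
  \bar\pi_i:=\frac{|\{t\le n:X_t=i\}|}{n},\quad
  \bar L_{i,j}:=\frac{N_{i,j}}{m\sqrt{\bar\pi_i\bar\pi_j}},\quad
  \bar\pi_\star:=\min_i\bar\pi_i,\quad
  \bar\gamma_\star:=\Gamma(\Sym(\bar{\vL})).
\]
We set $\bar\gamma_\star:=0$ if some state is never visited.

\begin{theorem}[{\cite[Theorem 3]{HKS}}]\label{thm:point}
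For an absolute constant $C$ and every $\delta\in(0,1)$, the following
bounds hold together with probability at least $1-\delta$:
\[
  |\bar\pi_\star-\pimin|\le
  C\left(\sqrt{\frac{\pimin\ln\frac d{\pimin\delta}}{\gap n}}
  +\frac{\ln\frac d{\pimin\delta}}{\gap n}\right),
  \qquad
  |\bar\gamma_\star-\gap|\le
  C\sqrt{\frac{\ln\frac d\delta\cdot\ln\frac n{\pimin\delta}}
  {\pimin\gap n}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:point}. The arguments in
\cite{HKS,HKLPS} cut the path into nearly independent blocks and apply
the matrix Bernstein inequality. As in \cite{WK19}, we work instead
with the martingale $\vS=(S_{i,j})$, so no blocks are needed. We bound
$\vS$ on indicator vectors by averaging a scalar exponential martingale
over a Gaussian parameter, which is the method of mixtures \cite{PKL}.
We pass to general vectors through their level sets, as in converses to
the expander mixing lemma \cite{BL,Lev}. The visit counts are handled
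by a short version of the spectral method of Gillman \cite{Gil} and
Lezaud \cite{Lez}.

\section{Fully empirical confidence intervals}\label{sec:empirical}

The bounds of Theorem~\ref{thm:point} cannot be evaluated from data.
The accuracy of $\bar{\vL}$ depends on that of $\bar{\vpi}$, which in
turn depends on the unknown gap. Identity \eqref{eq:key} removes this
circularity, because $\vpi$ does not appear in it.

The square root in \eqref{eq:key} is not Lipschitz at zero, but this
costs nothing. The fluctuations of an empirical transition probability
scale with $\sqrt{P_{i,j}}$, so those of its square root are bounded
uniformly in $P_{i,j}$. Taking square roots thus also removes the
unknown variance from the error bound. This gives Steps 1--3 of
Algorithm~\ref{alg:main}. Steps 4 and 5 concern only $\vpi$.

\begin{algorithm}[ht]
\caption{Confidence intervals from geometric means}\label{alg:main}
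\begin{algorithmic}[1]
\renewcommand\algorithmicrequire{\textbf{Input:}}
\REQUIRE $X_1,\dots,X_n$ and $\delta\in(0,1)$. Put
$\tau:=\ln(4d^2/\delta)$.
\STATE If $N_\star=0$, return infinite radii $\hat b,\hat w$ with
arbitrary centers. Otherwise set $\widehat P_{i,j}:=N_{i,j}/N_i$ and
$\hat\pi_i:=N_i/m$.
\STATE Set $\widehat L_{i,j}:=(\widehat P_{i,j}\widehat P_{j,i})^{1/2}$
and $\hat\gamma_\star:=\Gamma(\hL)$.
\STATE Radius for the gap: $\hat w:=4\sqrt{dm\tau}/N_\star$.
\STATE Set $\hZ:=(\vI-\hP+\vJ)^{-1}$ and
$\hat\kappa:=\frac12\max_j\osc(\hZ\ve_j)$.
\STATE Radius for the stationary probabilities:
\[
  \hat b:=\frac{\hat\kappa}{1-\hat w\|\hZ\|_\infty}
  \left(\sqrt{\frac{2\tau}m}+\frac2m\right),
\]
with $\hat b:=\infty$ if $\hZ$ does not exist or the denominator is not
positive.
\end{algorithmic}
\end{algorithm}

Like the procedure of \cite{HKS}, the algorithm uses $O(n+d^3)$ time
and $O(d^2)$ space.

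\begin{theorem}[Main theorem; cf.\ {\cite[Theorem 4]{HKS}}]
\label{thm:main}
For every ergodic reversible chain, every initial distribution, and all
$n\ge2$ and $\delta\in(0,1)$, the output of Algorithm~\ref{alg:main}
satisfies
\[
  \Pr\Bigl(\max_i|\hat\pi_i-\pi_i|\le\hat b\ \text{ and }\
  |\hat\gamma_\star-\gap|\le\hat w\Bigr)\ge1-\delta.
\]
Almost surely, as $n\to\infty$,
\begin{equation}\label{eq:limits}
  \sqrt n\,\hat b\to\kappa\sqrt{2\tau},\qquad
  \sqrt n\,\hat w\to\frac{4\sqrt{d\tau}}{\pimin}.
\end{equation}
In particular, almost surely,
\begin{equation}\label{eq:rates}
  \hat b=O\left(\max_{i,j}\kappa
  \sqrt{\frac{P_{i,j}\log\log n}{\pi_in}}\right),\qquad
  \hat w=O\left(\frac\kappa{\pimin}\sqrt{\frac{\log\log n}{\pimin n}}
  +\sqrt{\frac{d\log\log n}{\pimin n}}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The rates \eqref{eq:rates} are
those of \cite{HKS}, with the same convention: the limit superior of
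the ratio is at most a universal constant. We prove them with the
constant $\tau$ in place of $\log\log n$, so the iterated logarithm is
not being used to absorb any dependence on $\vP$.

We next compare the two procedures. The centers used in \cite{HKS} are
the stationary distribution $\tilde{\vpi}$ of the smoothed matrix
$\tilde P_{i,j}:=(N_{i,j}+1/d)/(N_i+1)$, and
$\tilde\gamma_\star:=\Gamma(\Sym(\tilde{\vL}))$, where
$\tilde L_{i,j}:=\sqrt{\tilde\pi_i/\tilde\pi_j}\,\tilde P_{i,j}$. Let
$\tilde b$ and $\tilde w$ be the radii printed in
\cite[Algorithm 1]{HKS}.

\begin{proposition}\label{prop:compare}
\leavevmode
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} remains true with centers
$\tilde{\vpi}$ and $\tilde\gamma_\star$ and with the observable radii
$\hat b+\max_i|\tilde\pi_i-\hat\pi_i|$ and
$\hat w+|\tilde\gamma_\star-\hat\gamma_\star|$. For fixed $\delta$,
almost surely, these radii are smaller than $\tilde b$ and $\tilde w$
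for all large $n$.
\item[(b)] If the $X_t$ are independent fair coin tosses and
$\delta=1/n$, then $\Pr(|\tilde\pi_1-\pi_1|>\tilde b)>\delta$ for all
large $n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:compare}. The failure in (b) comes
from \cite[Lemma 5]{HKS}, where a perturbation bound that requires the
largest absolute row sum of the error matrix is applied with its
largest entry.

Finally, the combination step of \cite[Theorem 5]{HKS} carries over.
Theorem~\ref{thm:main} supplies upper and lower confidence bounds for
$\pimin$ and $\gap$ that converge almost surely to the true values. On
the right sides in Theorem~\ref{thm:point}, replace each occurrence of
$\pimin$ or $\gap$ by whichever bound enlarges the expression. The
resulting radii are observable and asymptotically equal to those of
Theorem~\ref{thm:point}. With probability at least $1-2\delta$, these
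intervals and those of Algorithm~\ref{alg:main} all hold, so they may
be intersected.

\section{Discussion}\label{sec:discussion}

Reversibility enters the proof of Theorem~\ref{thm:main} only through
\eqref{eq:key}, so the intervals for $\vpi$ are valid for every ergodic
chain.

We chose the radii for ease of proof, and do not claim that they are
the smallest available at each sample size. For instance, $\hat b$ is
infinite until $\hat w\|\hZ\|_\infty<1$. Whenever $\hZ$ exists, one may
replace $\hat b$ by its minimum with $\hat\kappa(\hat w+2/m)$. This
follows from \eqref{eq:both} below and the identity
\[
  \hat\pi_j-\pi_j=(\hat{\vpi}-\vpi)(\vI-\hP)\hZ\ve_j
  =\Bigl(\tfrac1m(\ve_{X_1}-\ve_{X_n})^\top-\vpi(\vP-\hP)\Bigr)\hZ\ve_j.
\]
The factor $\sqrt d$ in $\hat w$ comes from bounding a spectral norm by
a Frobenius norm. It would be interesting to know whether some
estimator of $\gap$ admits a radius of order $N_\star^{-1/2}$, up to
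logarithms, at every sample size.

\begin{thebibliography}{99}
\small
\bibitem{BKW} E.~Bensimon, A.~Kontorovich, and G.~Wolfer.
Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.
\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly
optimal spectral gap. \emph{Combinatorica}, 26, 2006.
\bibitem{DDG} C.~Daskalakis, N.~Dikkala, and N.~Gravin. Testing
symmetric Markov chains from a single trajectory. In \emph{COLT}, 2018.
\bibitem{PKL} V.~H. de la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and
iterated logarithm laws. \emph{Ann. Probab.}, 32, 2004.
\bibitem{DM} P.~Diaconis and L.~Miclo. On characterizations of
Metropolis type algorithms in continuous time. \emph{ALEA}, 6, 2009.
\bibitem{Gil} D.~Gillman. A Chernoff bound for random walks on expander
graphs. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{GO} P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for
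uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56,
2002.
\bibitem{HKLPS} D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, and
C.~Szepesv\'ari. Mixing time estimation in reversible Markov chains
from a single sample path. arXiv:1708.07367, 2017. Journal version,
with G.~Wolfer: \emph{Ann. Appl. Probab.}, 29:2439--2480, 2019.
\bibitem{HKS} D.~Hsu, A.~Kontorovich, and C.~Szepesv\'ari. Mixing time
estimation in reversible Markov chains from a single sample path.
arXiv:1506.02903, 2015.
\bibitem{Kem} J.~G. Kemeny. Generalization of a fundamental matrix.
\emph{Linear Algebra Appl.}, 38, 1981.
\bibitem{Lev} V.~F. Lev. Discrete norms of a matrix and the converse to
the expander mixing lemma. \emph{Linear Algebra Appl.}, 483, 2015.
\bibitem{LP} D.~A. Levin and Y.~Peres. Estimating the spectral gap of a
reversible Markov chain from a short trajectory. arXiv:1612.05330,
2016.
\bibitem{LPW} D.~A. Levin, Y.~Peres, and E.~L. Wilmer. \emph{Markov
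Chains and Mixing Times}. AMS, 2009.
\bibitem{Lez} P.~Lezaud. Chernoff-type bound for finite Markov chains.
\emph{Ann. Appl. Probab.}, 8, 1998.
\bibitem{Mey} C.~D. Meyer. The role of the group generalized inverse in
the theory of finite Markov chains. \emph{SIAM Rev.}, 17, 1975.
\bibitem{Sch} P.~J. Schweitzer. Perturbation theory and finite Markov
chains. \emph{J. Appl. Probab.}, 5, 1968.
\bibitem{WK19} G.~Wolfer and A.~Kontorovich. Estimating the mixing time
of ergodic Markov chains. In \emph{COLT}, 2019. Full version:
arXiv:1902.01224.
\bibitem{WK24} G.~Wolfer and A.~Kontorovich. Improved estimation of
relaxation time in non-reversible Markov chains. \emph{Ann. Appl.
Probab.}, 34, 2024. arXiv:2209.00175.
\bibitem{WW} G.~Wolfer and S.~Watanabe. Information geometry of
reversible Markov chains. arXiv:2106.05669, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:point}}\label{app:point}

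Readers interested only in the main theorem can go directly to
Appendix~\ref{app:main}.

\subsection{Accuracy of $\bar\pi_\star$}

\begin{lemma}\label{lem:visits}
Let $\ell:=\ln\frac{8d}{\delta\sqrt{\pimin}}$ and
$\alpha:=2\ell/(\gap n)$. With probability at least $1-\delta/2$, we
have $|\bar\pi_j-\pi_j|\le2\max\{\sqrt{\pi_j\alpha},\alpha\}$ for all
$j$.
\end{lemma}

\begin{proof}
Fix $j$ and $|\theta|\le\gap/2$. Let $\vW$ be the identity matrix with
its $j$th diagonal entry replaced by $e^{\theta/2}$. Put
$\bs u:=(\sqrt{\pi_i})_i$ and $r:=\|\vW\vL\vW\|$. Summing over paths,
\[
  \E\bigl(e^{\theta n\bar\pi_j}\mid X_1=x\bigr)
  =\pi_x^{-1/2}\ve_x^\top\vW(\vW\vL\vW)^{n-1}\vW\bs u
  \le\pimin^{-1/2}\max\{1,e^\theta\}\,r^{n-1}.
\]
The matrix $\vW\vL\vW$ is symmetric with nonnegative entries, so $r$ is
its largest eigenvalue. Hence
$r=\bs y^\top\vL\bs y/\bs y^\top\vW^{-2}\bs y$ for some unit vector
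$\bs y$. Write $\bs y=a\bs u+\bs z$ with $\bs z\perp\bs u$, and let
$s:=\|\bs z\|$. Since $\vL\bs u=\bs u$, the numerator is at most
$1-\gap s^2\le e^{-\gap s^2}$. By Jensen's inequality, the denominator
is at least $e^{-\theta y_j^2}$. Also, $a^2=1-s^2$ gives
\[
  |y_j^2-\pi_j|=|2a\sqrt{\pi_j}z_j+z_j^2-\pi_js^2|
  \le2\sqrt{\pi_j}\,s+s^2.
\]
Therefore
\[
  \ln r\le\theta\pi_j+2|\theta|\sqrt{\pi_j}\,s-\gap s^2/2
  \le\theta\pi_j+2\theta^2\pi_j/\gap.
\]
As $e^{|\theta|}\le2$, we obtain
$\E e^{\theta n(\bar\pi_j-\pi_j)}
\le2\pimin^{-1/2}e^{2n\theta^2\pi_j/\gap}$. Apply \eqref{eq:chernoff}
to $Y=\gap n(\bar\pi_j-\pi_j)/2$, with $v=\gap n\pi_j/2$ and with
$\ell$ in place of $\tau$. A union bound over $j$ finishes the proof.
\end{proof}

On this event, $\bar\pi_\star\le\pimin+2\sqrt{\pimin\alpha}+2\alpha$.
If $\pimin\ge\alpha$, then
$\bar\pi_\star\ge\pimin-2\sqrt{\pimin\alpha}$, because
$x-2\sqrt{x\alpha}$ increases for $x\ge\alpha$. Otherwise,
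$\bar\pi_\star\ge0>\pimin-\alpha$. This proves the first bound of
Theorem~\ref{thm:point}.

\subsection{A bound on the transition counts}

\begin{lemma}\label{lem:norm}
Suppose $n\pimin\ge1$. Let $G$ be the event that $N_i\le K_i:=2n\pi_i$
for all $i$, and let $R:=4\sqrt{n\ln(4d/\delta)/\pimin}$. Outside an
event of probability at most $\delta/2$, $G$ implies
\[
  \|\vD^{-1/2}\vS\vD^{-1/2}\|\le R\bigl(2+\sqrt{\ln(1/\pimin)}\bigr).
\]
\end{lemma}

\begin{proof}
Fix a nonempty $B\subseteq[d]$ with indicator vector $\one_B$. Put
$p_i:=\vP(i,B)$ and $s_i:=(\vS\one_B)_i$. Let $\phi_i\ge1$ be the
moment generating function of a centered Bernoulli$(p_i)$ variable.
With $q_i:=2p_i(1-p_i)$, convexity of $x^{K_i}$ gives
\[
  \phi_i(\theta)^{K_i}
  \le\bigl(\phi_i(\theta)\phi_i(-\theta)\bigr)^{K_i}
  =(1-q_i+q_i\cosh\theta)^{K_i}
  \le1+2p_i\bigl(e^{K_i\theta^2/2}-1\bigr).
\]
For any $\theta_1,\dots,\theta_d$, the variable
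$\prod_ie^{\theta_is_i}\phi_i(\theta_i)^{-N_i}$ has mean one, since
each transition contributes a factor of conditional mean one. Hence
\[
  \E\Bigl[\ind{G}\,e^{\sum_i\theta_is_i}\Bigr]
  \le\prod_i\Bigl(1+2p_i\bigl(e^{K_i\theta_i^2/2}-1\bigr)\Bigr).
\]
Average over independent centered Gaussians $\theta_i$ of variance
$1/(2K_i)$. Then $e^{\theta_is_i}$ averages to $e^{s_i^2/(4K_i)}$, and
$e^{K_i\theta_i^2/2}$ averages to $\sqrt2<3/2$. Using
$\sum_i\pi_ip_i=\vpi(B)$, we get
\[
  \E\Bigl[\ind{G}\exp\Bigl(\frac{\|\vD^{-1/2}\vS\one_B\|^2}{8n}\Bigr)\Bigr]
  \le\prod_i(1+p_i)\le e^{\vpi(B)/\pimin}.
\]
Apply Markov's inequality with failure probability
$(\delta/(4d))^{|B|}$. Over all nonempty $B$, these probabilities sum
to at most $e^{\delta/4}-1\le\delta/2$. Since $|B|\le\vpi(B)/\pimin$,
outside the failure events $G$ implies
\begin{equation}\label{eq:sets}
  \|\vD^{-1/2}\vS\one_B\|^2
  \le8n\Bigl(\frac{\vpi(B)}{\pimin}+|B|\ln\frac{4d}\delta\Bigr)
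  \le R^2\,\vpi(B)\qquad\text{for all }B.
\end{equation}

The norm to be bounded is the maximum of $\|\vD^{-1/2}\vS\bs f\|$
subject to $\sum_i\pi_if_i^2\le1$. If such an $\bs f$ is nonnegative,
then $\bs f=\int_0^M\one_{\{f>t\}}\,dt$ with $M:=\pimin^{-1/2}$, and
$\int_0^M2t\,\vpi(f>t)\,dt\le1$. By \eqref{eq:sets} and the
Cauchy--Schwarz inequality on $[1,M]$,
\[
  \frac{\|\vD^{-1/2}\vS\bs f\|}R\le\int_0^M\sqrt{\vpi(f>t)}\,dt
  \le1+\Bigl(\int_1^M\frac{dt}{2t}\Bigr)^{1/2}
  =1+\tfrac12\sqrt{\ln(1/\pimin)}.
\]
Splitting a general $\bs f$ into positive and negative parts doubles
the bound.
\end{proof}

\subsection{Accuracy of $\bar\gamma_\star$}

Let $\eta$ be the square root in the second bound of
Theorem~\ref{thm:point}. All constants in this subsection are absolute.
The $i$th row and column of $(N_{i,j})$ each sum to at most
$n\bar\pi_i$, so Cauchy--Schwarz gives $\|\bar{\vL}\|\le n/m\le2$. Thus
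$|\bar\gamma_\star-\gap|\le2$ always, and we may assume that $\eta$ is
below a small constant.

Since $2\le d\le1/\pimin$, both $\alpha/\pimin$ and $1/(n\pimin)$ are
$O(\eta^2)$. On the event of Lemma~\ref{lem:visits}, it follows that
$\bar\pi_i/\pi_i$ and $N_i/(m\pi_i)$ are $1+O(\eta)$ for all $i$. In
particular, $G$ holds. With $\bs T:=\Diag(\sqrt{\pi_i/\bar\pi_i})$,
\[
  \bar{\vL}=\bs T\Bigl(\Diag\Bigl(\frac{N_i}{m\pi_i}\Bigr)\vL
  +\frac1m\vD^{-1/2}\vS\vD^{-1/2}\Bigr)\bs T.
\]
Here $\|\vL\|=1$, and both $\bs T$ and $\Diag(N_i/(m\pi_i))$ are within
$O(\eta)$ of $\vI$. By Lemma~\ref{lem:norm}, the second summand has
norm $O(\eta)$ outside a further event of probability $\delta/2$. Hence
$\|\Sym(\bar{\vL})-\vL\|\le\|\bar{\vL}-\vL\|=O(\eta)$, and
\eqref{eq:weyl} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Coverage is automatic for an infinite radius, so we verify each
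interval only on paths where its radius is finite.

\subsection{Empirical bound for $\gap$}

The variable $S_{i,j}$ is the sum of the $m$ martingale differences
$\ind{X_t=i}(\ind{X_{t+1}=j}-P_{i,j})$. Each is at most $1$ in absolute
value and has conditional variance at most $P_{i,j}$. Since
$e^x\le1+x+x^2$ for $|x|\le1$, we have
$\E e^{\theta S_{i,j}}\le e^{mP_{i,j}\theta^2}$ for $|\theta|\le1$. By
\eqref{eq:chernoff}, with probability at least $1-2d^2e^{-\tau}$,
\begin{equation}\label{eq:event1}
  |S_{i,j}|\le2\max\bigl\{\sqrt{mP_{i,j}\tau},\,\tau\bigr\}
  \qquad\text{for all }i,j.
\end{equation}
As $\widehat P_{i,j}-P_{i,j}=S_{i,j}/N_i$, this implies
\[
  \Bigl|\sqrt{\widehat P_{i,j}}-\sqrt{P_{i,j}}\Bigr|
  \le\varepsilon:=\frac{2\sqrt{m\tau}}{N_\star}.
\]
Indeed, if $mP_{i,j}\ge\tau$, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$.
Otherwise use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, which gives the bound
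$\sqrt{2\tau/N_i}\le\sqrt{2m\tau}/N_i$. By \eqref{eq:key}, it follows
that
\[
  |\widehat L_{i,j}-L_{i,j}|
  \le\varepsilon\Bigl(\sqrt{\widehat P_{j,i}}+\sqrt{P_{i,j}}\Bigr),
  \qquad
  |\widehat P_{i,j}-P_{i,j}|
  \le\varepsilon\Bigl(\sqrt{\widehat P_{i,j}}+\sqrt{P_{i,j}}\Bigr).
\]
The entrywise square root of a stochastic matrix has unit vectors as
rows. So its Frobenius norm is $\sqrt d$, and its row sums are at most
$\sqrt d$. The Frobenius norm bounds the spectral norm, and
$2\varepsilon\sqrt d=\hat w$, so
\begin{equation}\label{eq:both}
  \|\hL-\vL\|\le\hat w,\qquad\|\hP-\vP\|_\infty\le\hat w.
\end{equation}
The first inequality and \eqref{eq:weyl} give
$|\hat\gamma_\star-\gap|\le\hat w$.

\subsection{Empirical bounds for $\vpi$}

Summing \eqref{eq:poisson} along the path,
\[
  N_j-m\pi_j=h_j(X_1)-h_j(X_n)
  +\sum_{t=1}^m\bigl(h_j(X_{t+1})-(\vP\vh_j)(X_t)\bigr).
\]
Given the past, each summand has mean zero and lies in an interval of
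length $2\kappa$. By the Azuma--Hoeffding inequality, the sum exceeds
$x$ in absolute value with probability at most
$2e^{-x^2/(2m\kappa^2)}$. So, with probability at least
$1-2de^{-\tau}$,
\begin{equation}\label{eq:event2}
  |\hat\pi_j-\pi_j|\le\kappa\left(\sqrt{\frac{2\tau}m}+\frac2m\right)
  \qquad\text{for all }j.
\end{equation}

It remains to bound $\kappa$ from the data. The definition of $\vh_j$
gives $(\vI-\hP+\vJ)\vh_j=\ve_j+(\vP-\hP)\vh_j$, that is,
\[
  \vh_j=\hZ\ve_j+\hZ(\vP-\hP)\vh_j.
\]
The matrix $\vP-\hP$ annihilates constants, and $\vh_j$ is within
$\kappa$ of a constant. Hence
$\|(\vP-\hP)\vh_j\|_\infty\le\hat w\kappa$ by \eqref{eq:both}. Taking
half the oscillation of both sides and maximizing over $j$,
\[
  \kappa\le\hat\kappa+\hat w\|\hZ\|_\infty\,\kappa.
\]
Thus the right side of \eqref{eq:event2} is at most $\hat b$. The
probability that \eqref{eq:event1} or \eqref{eq:event2} fails is at
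most $(2d^2+2d)e^{-\tau}\le\delta$. This proves the coverage claim.

\subsection{Asymptotic widths of intervals}

By the law of large numbers for Markov chains, $N_\star/m\to\pimin$ and
$\hP\to\vP$ almost surely. Then $\hZ\to(\vI-\vP+\vJ)^{-1}$ and
$\hat\kappa\to\kappa$, and \eqref{eq:limits} follows.

To deduce \eqref{eq:rates}, choose $i$ with $\pi_i=\pimin\le1/d$. Some
entry of row $i$ of $\vP$ is at least $1/d$, so
$\max_jP_{i,j}/\pi_i\ge1$. This gives the bound on $\hat b$. The $i$th
coordinate of \eqref{eq:poisson} for $\vh_i$ shows that
$2\kappa\ge1-\pimin\ge1/2$. Hence
$\sqrt d/\pimin\le4\kappa/\pimin^{3/2}$, which gives the bound on
$\hat w$. \qed

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

We need the following facts, which are read off from
\cite[Algorithm 1]{HKS}. The radii satisfy
$\tilde w\ge\tilde b=\tilde\kappa\max_{i,j}\tilde B_{i,j}$, where
$\tilde\kappa$ is the condition number of $\tilde{\vP}$. When all $N_i$
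are of order $n$ and $\delta\ge1/n$,
\[
  \tilde B_{i,j}
  =\sqrt{\frac{2.2\,\tilde P_{i,j}(1-\tilde P_{i,j})\,\tilde\tau}{N_i}}
  +o(n^{-1/2}),
\]
where $\tilde\tau$ is the infimum of the $t>0$ with
$2d^2\bigl(1+\max\{0,\lceil\log_{1.1}(2n/t)\rceil\}\bigr)e^{-t}\le\delta$.

\paragraph{Part (a).}
Coverage follows from the triangle inequality. For the widths, it
suffices to show that the two sets of centers differ by $o(n^{-1/2})$
almost surely. Constants here may depend on $\vP$.

We have $\tilde{\vP}-\hP=O(1/n)$ and
$\hat{\vpi}(\vI-\hP)=(\ve_{X_1}-\ve_{X_n})^\top/m$. Therefore
\[
  (\hat{\vpi}-\tilde{\vpi})(\vI-\tilde{\vP}+\vJ)
  =\hat{\vpi}(\vI-\tilde{\vP})=O(1/n).
\]
The matrix on the left has an invertible limit, so
$\hat{\vpi}-\tilde{\vpi}=O(1/n)$.

Apply \eqref{eq:event1} and \eqref{eq:event2} with $\delta=n^{-2}$. By
the Borel--Cantelli lemma, $\tilde{\vL}-\vL=O(\sqrt{\ln n/n})$ almost
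surely. If $P_{i,j}>0$, then $L_{i,j}=L_{j,i}>0$, and so
\[
  \Sym(\tilde{\vL})_{i,j}=\sqrt{\tilde P_{i,j}\tilde P_{j,i}}
  +\tfrac12\Bigl(\sqrt{\tilde L_{i,j}}-\sqrt{\tilde L_{j,i}}\Bigr)^2
  =\widehat L_{i,j}+O\Bigl(\frac{\ln n}n\Bigr).
\]
If $P_{i,j}=0$, then $P_{j,i}=0$, so $\widehat L_{i,j}=0$ and
$\Sym(\tilde{\vL})_{i,j}=O(1/n)$. By \eqref{eq:weyl},
$\tilde\gamma_\star-\hat\gamma_\star=O(\ln n/n)$.

Finally, $\tilde\tau\to\infty$ and $\tilde\kappa\to\kappa>0$, and
ergodicity forces some $P_{i,j}$ to lie in $(0,1)$. Hence
$\sqrt n\,\tilde w\ge\sqrt n\,\tilde b\to\infty$, whereas the new radii
are $O(n^{-1/2})$.

\paragraph{Part (b).}
Here $d=2$, $\vP=\vJ$, $\kappa=1/2$, and $\tilde\tau=(1+o(1))\ln n$.
Apply Hoeffding's inequality separately to the transitions at even and
odd times. Outside an event of probability $o(1/n)$, all four ratios
$N_{i,j}/m$ are then within $n^{-1/4}$ of $1/4$. Uniformly over such
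paths,
\[
  \tilde b=\bigl(\tfrac12+o(1)\bigr)\sqrt{\frac{1.1\ln n}n},\qquad
  \tilde\pi_1=\frac{\tilde P_{2,1}}{\tilde P_{1,2}+\tilde P_{2,1}}
  =\frac{N_1}m+O(1/n),
\]
where the last step uses $|N_{1,2}-N_{2,1}|\le1$. Since $N_1$ is
Binomial$(m,1/2)$, Stirling's formula gives
\[
  \Pr\left(\frac{N_1}m-\frac12>\frac12\sqrt{\frac{1.2\ln n}n}\right)
  =n^{-0.6+o(1)}.
\]
The printed interval therefore misses $\pi_1=1/2$ with probability at
least $n^{-0.6+o(1)}$, which exceeds $\delta=1/n$ for large $n$. \qed

\end{document}
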